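\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{On the nonparametric identification of Archimax copulas\\ in competing risks models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider two competing risks linked by an Archimax survival copula whose generator and Pickands function are both unspecified. The law of the first failure time and its cause satisfies a linear identity that does not involve the Pickands function. Suppose that generators are continuously differentiable and regularly varying at one, that the margins have positive densities, and that overall survival stays strictly below both marginal survival functions. Known margins then identify the generator up to scale and power, and the copula on an explicit region, which may be the whole unit square. If the margins are unknown Weibull laws with different shapes and the inverse generator is log-convex, the entire joint law is identified, without covariates. We also give conditions under which one margin and one of the two copula functions identify the other margin.
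\end{abstract}

\section{Introduction}

A competing risks model describes a unit that is exposed to several causes of failure, of which only the first is recorded. Think of a device made of two components in series, with lifetimes $X$ and $Y$. The components work in the same environment and may be hit by the same shocks, so their lifetimes are dependent. When the device stops, one records
\begin{equation}\label{eq:obs}
Z:=X\wedge Y\quad\text{and}\quad \Delta:=\mathbf 1_{X\le Y}.
\end{equation}
We ask how much of the law of $(X,Y)$ can be recovered from \eqref{eq:obs} when the copula is not confined to a parametric family.

Some restriction is unavoidable. \citet{Tsi75} showed that the data can always be explained by independent risks, and \citet{Cro91} that the joint law remains undetermined even if both margins are given. A known copula does determine the margins \citep{ZK95,RW01}, and sufficiently rich covariates can reveal the copula as well \citep{HH89}. But an Archimedean assumption alone is not enough when the margins are free \citep{Wan12}.

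\citet{SJV13} asked for which classes of copulas Crowder's conclusion can be reversed. They noted that, with known margins, the data reveal the copula and its gradient along a single curve in the unit square. From this they identified several one-parameter Archimedean families and subfamilies of the generalised Cuadras--Aug\'e copulas. For equal margins they obtained a nonparametric Archimedean class from a lemma of \citet{Wys12}. With one margin unknown, they treated one-parameter families of bounded generators under independence of $Z$ and $\Delta$. They left more general models open and suggested parametric margins as a next step.

That suggestion was carried out for parametric copulas by \citet{CV23}; see \citet{DV24} for a semiparametric regression version. Two recent papers leave the generator unspecified. \citet{Ted26} identifies an Archimedean generator and both margins from a covariate that is excluded from one risk. \citet{JL26}, whose work is the closest to ours, need no covariate: they identify parametric margins together with a bounded, possibly non-differentiable, Archimedean generator with non-zero slope at one. Both papers rely on the generator turning the joint survival function into a sum. In frailty terms, the risks must be independent given the frailty. Outside the Archimedean class, \citet{GHW26} find the identified set in a Marshall--Olkin model with a common time scale.

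Here we give up additivity and work with the Archimax copulas of \citet{CFG00}. They are indexed by two functions, a generator $\varphi$ and a dependence function $\ell$ (equivalently, a Pickands function). They comprise the Archimedean and the extreme-value copulas, and they allow for asymmetry, simultaneous failures and dependence given the frailty. Our starting point is that Euler's relation for homogeneous functions involves exactly what the data reveal, namely a value and a gradient. It yields a linear equation for $\varphi/\varphi'$ from which $\ell$ has disappeared. We have not found this equation in the literature. Throughout, generators are continuously differentiable and the margins have positive densities. The identification results assume that $\PP[Z>t]$ lies strictly below both marginal survival functions.

In Section~\ref{sec:known}, the margins are known. We show that the data determine a regularly varying generator up to scale and power, whatever $\ell$ may be. The values of the copula then spread from the observed curve to an explicit region. When the Pickands function is strictly convex, this gives a necessary and sufficient condition for the whole copula to be identified. We also show that no information is left over: near a smooth non-degenerate model, and over a bounded follow-up period, the class fits all small, smooth, compactly supported perturbations of the data. Under Lipschitz and non-degeneracy conditions, the equation can be solved from a sample at a polynomial rate.

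In Section~\ref{sec:one}, $F_X$ is unknown, and nothing is assumed about the dependence between $Z$ and $\Delta$. If the generator is strict and known, as for extreme-value copulas, we obtain $F_X$ in closed form up to one constant, with sharp bounds on that constant and an observable criterion for point identification. If instead $\ell$ is known and smooth, we identify $F_X$ and a strict generator under regularity conditions at the time origin.

In Section~\ref{sec:two}, both margins are unknown and parametric, while $\varphi$ and $\ell$ remain unspecified. For Weibull margins with different shapes, and regularly varying generators with log-convex inverse, the whole joint law is identified. Log-normal margins are identified for all parameter values if the generator is smooth at one. Section~\ref{sec:disc} discusses what remains open.

\section{Known margins}\label{sec:known}

All margins in this paper live on $(0,\infty)$ and have densities that are positive almost everywhere. We write $S_X=1-F_X$, $S_Y=1-F_Y$ and
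\[
\PP[X>x,Y>y]=C(S_X(x),S_Y(y)).
\]
Let $H$ be the distribution function of $Z$, $\pi=1-H$ and $\tau=\sup\{t:\pi(t)>0\}$. Denote by $h_j$ the density of $Z$ on $\{\Delta=j\}$. The ratios
\[
q_1:=h_1/f_X,\qquad q_0:=h_0/f_Y
\]
take values in $[0,1]$, and they are observable when the margins are known.

\subsection{Archimax copulas}

A \emph{generator} is a continuous, convex, strictly decreasing function $\varphi:(0,1]\to[0,\infty)$ with $\varphi(1)=0$ that is continuously differentiable on $(0,1)$. It is \emph{strict} if $\varphi(0+)=\infty$. Its inverse, extended by zero beyond $\varphi(0+)$, is denoted by $\psi$. As in \citet{GR93}, apart from the sign, we attach to it the function
\[
\lambda:=-\varphi/\varphi',\qquad 0<\lambda(u)\le 1-u .
\]
We call $\varphi$ \emph{regular}, of index $\alpha\in[1,\infty)$, if $\lambda(u)/(1-u)\to1/\alpha$ as $u\uparrow1$. This is the same as regular variation of $\varphi(1-\cdot)$ at zero \citep[Chapter~1]{BGT87}. It holds for the Clayton, Frank, Gumbel and Joe generators.

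A \emph{dependence function} is a function $\ell(x,y)=yB(x/y)$, extended continuously to $y=0$, where $B$ is convex on $[0,\infty)$ and $1\vee r\le B(r)\le1+r$. The Pickands function $A$ is given by $B(r)=(1+r)A(r/(1+r))$. With $B'$ the right derivative, put
\[
\ell_1(x,y):=B'(r),\qquad \ell_2(x,y):=B(r)-rB'(r),\qquad r=x/y .
\]
Then $(\ell_1,\ell_2)\in[0,1]^2$ is a subgradient of the convex function $\ell$, and $x\ell_1+y\ell_2=\ell$. Both components are right-continuous in $r$; the first is nondecreasing and the second nonincreasing.

For every generator and every dependence function,
\begin{equation}\label{eq:archimax}
C(u,v)=\psi\big(\ell(\varphi(u),\varphi(v))\big)
\end{equation}
is a copula \citep{CFG00}. The choice $\ell=x+y$ gives the Archimedean copulas. The choice $\varphi=-\log$ gives the extreme-value copulas, among them the generalised Cuadras--Aug\'e family. Formula \eqref{eq:archimax} is unchanged if $\varphi$ is replaced by $k\varphi^\theta$ and $\ell$ by $\ell(x^{1/\theta},y^{1/\theta})^\theta$, for $k,\theta>0$. Even the copula itself therefore determines $\varphi$ only up to scale and power in general; see \citet{CFN20} and \citet{DT26}.

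A \emph{model} is a quadruple $(F_X,F_Y,\varphi,\ell)$. Two models are \emph{equivalent} if they give the same law to $(Z,\Delta)$, and objects belonging to a second model carry a tilde. On $(0,\tau)$ we put
\[
a:=\varphi(S_X),\quad b:=\varphi(S_Y),\quad c:=\varphi(\pi)=\ell(a,b),\quad \rho:=\frac ab,\quad m:=\frac{\rho B'(\rho)}{B(\rho)}\in[0,1].
\]
Lemma~\ref{lem:dens} in the Appendix, which allows for ties between $X$ and $Y$, shows that almost everywhere on $(0,\tau)$
\begin{equation}\label{eq:dens}
h_1=m\,\lambda(\pi)\,\frac{a'}{a},\qquad h_0=(1-m)\,\lambda(\pi)\,\frac{b'}{b}.
\end{equation}
Since $a'/a=f_X/\lambda(S_X)$ and $b'/b=f_Y/\lambda(S_Y)$, this can be written as
\begin{equation}\label{eq:shares}
q_1\lambda(S_X)=m\,\lambda(\pi),\qquad q_0\lambda(S_Y)=(1-m)\,\lambda(\pi).
\end{equation}
Adding the two equations removes the dependence function:
\begin{equation}\label{eq:euler}
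\lambda(\pi(t))=q_1(t)\,\lambda(S_X(t))+q_0(t)\,\lambda(S_Y(t))\qquad\text{for almost all }t\in(0,\tau).
\end{equation}

\subsection{Identification of the generator and the copula}

We assume that each risk has some effect on overall survival:
\begin{equation}\label{eq:sep}
\pi(t)<S_X(t)\wedge S_Y(t)\qquad\text{for }0<t<\tau .
\end{equation}
With known margins, this is a condition on observable quantities. It is automatic if $B(r)>1\vee r$ for all $r>0$. Define
\[
I:=\{\rho(t):0<t<\tau\},\qquad R:=\{(u,v)\in(0,1)^2:\varphi(u)/\varphi(v)\in I\}.
\]
The set $I$ is an interval. The region $R$ contains the curve $(S_X(t),S_Y(t))_{0<t<\tau}$ and does not change when $\varphi$ is replaced by $k\varphi^\theta$.

\begin{theo}\label{thm:main}
Consider two equivalent models with the same margins and with regular generators, and suppose that \eqref{eq:sep} holds. Then
\begin{enumerate}
\item[(i)] $\tilde\varphi=k\varphi^\theta$ for some $k,\theta>0$;
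\item[(ii)] $\tilde C=C$ on $R$;
\item[(iii)] $\tilde C=C$ on $[0,1]^2$ if $I=(0,\infty)$, or if both copulas are symmetric and $I$ contains $(0,1)$ or $(1,\infty)$.
\end{enumerate}
\end{theo}

\begin{proof}
By regularity, $g:=\tilde\lambda/\lambda$ extends to a positive continuous function on $(0,1]$. The two models share $\pi$, $q_0$ and $q_1$. Write \eqref{eq:euler} for the second model, divide by $\lambda(\pi)$ and use \eqref{eq:shares} for the first. This gives
\[
g(\pi)=m\,g(S_X)+(1-m)\,g(S_Y)
\]
almost everywhere. By continuity,
\begin{equation}\label{eq:between}
g(S_X(t))\wedge g(S_Y(t))\le g(\pi(t))\le g(S_X(t))\vee g(S_Y(t))\qquad\text{for all }t\in(0,\tau).
\end{equation}
Fix $u_0\in(0,1)$ and let $u^*$ be the largest maximiser of $g$ on $[u_0,1]$. If $u^*<1$, then $u^*=\pi(t)$ for some $t\in(0,\tau)$. By \eqref{eq:sep}, both $S_X(t)$ and $S_Y(t)$ exceed $u^*$, so $g$ is strictly smaller there than at $u^*$. This contradicts \eqref{eq:between}. Hence $g\le g(1)$ on $[u_0,1]$, and in the same way $g\ge g(1)$. As $u_0$ was arbitrary, $g$ is a constant $1/\theta$. Thus $(\log\tilde\varphi)'=\theta(\log\varphi)'$, which is (i).

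We may take $k=1$. For $t<\tau$,
\[
\tilde\ell\big(a(t)^\theta,b(t)^\theta\big)=\tilde\varphi(\pi(t))=\ell(a(t),b(t))^\theta .
\]
By homogeneity, $\tilde\ell(x^\theta,y^\theta)=\ell(x,y)^\theta$ whenever $x/y\in I$. Since $\tilde\psi(s^\theta)=\psi(s)$, we obtain (ii). In the two cases of (iii), the set $R$, respectively its union with its mirror image, is dense in the unit square.
\end{proof}

An extreme maximiser is used in the same way by \citet[Lemma~1]{JL26}, who apply the argument to $\tilde\varphi/\varphi$ in the Archimedean case. What makes it available for an unknown $\ell$ is \eqref{eq:euler}. Their Section~2.5 also shows that regularity cannot be omitted from (i): it exhibits two equivalent Archimedean models with the same margins whose generators differ by a log-periodic factor.

The next result shows that the condition on $I$ is the right one.

\begin{coro}\label{cor:iff}
Suppose that the margins are known and that $\varphi$ is regular. Let $\mathcal C$ be the class of all Archimax copulas with a regular generator.
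\begin{enumerate}
\item[(i)] If $B$ is strictly convex, then $C$ is identified within $\mathcal C$ if and only if $I=(0,\infty)$.
\item[(ii)] If $\ell=x+y$ and $\varphi$ has index one, then $C$ is identified within $\mathcal C$, whatever the margins are.
\end{enumerate}
\end{coro}

\begin{proof}
In both cases $B(r)>1\vee r$ for $r>0$, so \eqref{eq:sep} holds. Sufficiency in (i) is Theorem~\ref{thm:main}. If $I\ne(0,\infty)$, replace $B$ by its chord on a compact subinterval of $(0,\infty)$ that does not meet the closure of $I$. This changes the copula, but neither $\pi$ nor $m$. By \eqref{eq:dens}, the new model is equivalent to the old one.

For (ii), an equivalent model has $\tilde\varphi=\varphi^\theta$ after scaling. Its index is $\theta$, so $\theta\ge1$. Moreover $(a+b)^\theta=\tilde\ell(a^\theta,b^\theta)\le a^\theta+b^\theta$, which forces $\theta=1$. The convex function $\tilde B(r)-1-r$ is then nonpositive and vanishes at an interior point, so it vanishes identically.
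\end{proof}

Part (ii) covers every generator with $\varphi'(1-)<0$. In contrast to Theorem~2.3 of \citet{SJV13}, the margins need not be equal and the competing copulas need not be Archimedean.

\begin{example}[Frailty generators]\label{ex:frailty}
Suppose that $\psi$ is positive and log-convex. This is so if $\psi$ is the Laplace transform of a frailty $W>0$, in which case the model can be realised by
\[
\PP[X>x,Y>y\mid W]=\exp\{-W\ell(a(x),b(y))\}.
\]
Then $\chi(s):=\varphi(e^{-s})$ is convex with $\chi(0)=0$, so $\chi(s)/s$ is nondecreasing. Let $\Lambda_X=-\log S_X$ and $\Lambda_Y=-\log S_Y$. We have $\rho\ge\Lambda_X/\Lambda_Y$ where $\Lambda_X\ge\Lambda_Y$, and the reverse inequality elsewhere. Hence $I=(0,\infty)$ as soon as $\Lambda_X/\Lambda_Y$ takes all positive values. This condition involves the margins only. It holds for any two Weibull laws with different shapes.
\end{example}

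\begin{rem}[Copulas of distribution functions]\label{rem:df}
\citet{SJV13} use the convention $\PP[X\le x,Y\le y]=C(F_X(x),F_Y(y))$. The pair $(1/Y,1/X)$ then has the survival copula $(u,v)\mapsto C(v,u)$, and it produces the observation $(1/(X\vee Y),\Delta)$. With known margins the law of this observation is equivalent to that of $(Z,\Delta)$, because $X\vee Y$ has density $f_Y-h_0$ on $\{\Delta=1\}$ and $f_X-h_1$ on $\{\Delta=0\}$. Theorem~\ref{thm:main} and Corollary~\ref{cor:iff} therefore hold in that convention too. One replaces $S_X,S_Y,\pi$ by $F_X,F_Y,C(F_X,F_Y)$, and $(0,\tau)$ by the set where the last function is positive.
\end{rem}

\begin{rem}[More than two risks]
Suppose that $d$ risks have the joint survival function $\psi(\ell(a_1(x_1),\dots,a_d(x_d)))$, where $a_j=\varphi(S_j)$ and $\varphi$ is strict and regular. Let $\ell$ be nondecreasing, homogeneous of order one and continuously differentiable on $(0,\infty)^d$, and let $h_j$ be the density of the minimum on the event that risk $j$ attains it. The first half of the proof of Lemma~\ref{lem:dens} gives $(h_j/f_j)\lambda(S_j)=m_j\lambda(\pi)$. The weights $m_j=a_j\,\partial_j\ell/\ell$ are nonnegative and sum to one. If $\pi<\min_jS_j$, the proof of Theorem~\ref{thm:main}(i) applies unchanged. Known margins thus determine the generator up to scale and power in every dimension.
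\end{rem}

\subsection{Local saturation}

One may wonder whether the data could support a third unknown function. The following theorem shows that, locally and over a bounded follow-up period, the Archimax class already uses all the information. It plays the role for known margins that the independence model of \citet{Tsi75} plays for free margins.

\begin{theo}\label{thm:sat}
Suppose that $f_X,f_Y,\varphi$ and $B$ are infinitely differentiable in the interior of their domains, that $\varphi$ is strict, and that $f_X,f_Y,\varphi'',B''$ and $|\rho'|$ are positive there. Let $T<\infty$, and let $e_X,e_Y,e_0,e_1$ be infinitely differentiable with compact support in $(0,\infty)$ and $\int e_X=\int e_Y=0$. For all sufficiently small $|\eps|$ there is a model with marginal densities $f_X+\eps e_X$ and $f_Y+\eps e_Y$ whose sub-densities on $(0,T]$ are $h_0+\eps e_0$ and $h_1+\eps e_1$. Its generator equals $\varphi$ near one.
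\end{theo}

\begin{proof}
Choose $t_0\in(0,T)$ to the left of the four supports. Let $S_X^\eps,S_Y^\eps,\pi^\eps,q_0^\eps,q_1^\eps$ be computed from the perturbed densities, integrating from zero. Strict convexity of $B$ gives $1\vee r<B(r)<1+r$ for $r>0$. Hence there is $\delta>0$ such that, for small $|\eps|$,
\[
(\pi^\eps)'<0\quad\text{and}\quad 0<\pi^\eps\le (S_X^\eps\wedge S_Y^\eps)-\delta\qquad\text{on }[t_0,T+1].
\]
Put $\lambda^\eps=\lambda$ on $[\pi(t_0),1)$ and extend it by
\begin{equation}\label{eq:rec}
\lambda^\eps(\pi^\eps(t))=q^\eps_1(t)\lambda^\eps(S^\eps_X(t))+q^\eps_0(t)\lambda^\eps(S^\eps_Y(t)),\qquad t\le T+1 .
\end{equation}
For $t\le t_0$ this holds by \eqref{eq:euler}. For $t\ge t_0$, the arguments on the right exceed the argument on the left by at least $\delta$, so the extension takes a bounded number of steps. By induction over these steps, $\lambda^\eps(u)$ is positive and smooth in $(u,\eps)$, and $\lambda^0=\lambda$.

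Let $\varphi^\eps$ be the solution of $(\log\varphi^\eps)'=-1/\lambda^\eps$ that equals $\varphi$ on $[\pi(t_0),1]$. Set $a^\eps=\varphi^\eps(S_X^\eps)$, $b^\eps=\varphi^\eps(S_Y^\eps)$ and $\rho^\eps=a^\eps/b^\eps$. For small $|\eps|$ the derivative of $\rho^\eps$ does not vanish on $(0,T+1]$, so that
\[
B^\eps(\rho^\eps(t)):=\varphi^\eps(\pi^\eps(t))/b^\eps(t)
\]
defines a function $B^\eps(r)$ that is smooth in $(r,\eps)$. It equals $B(r)$ if $\eps=0$ or $r\in\rho((0,t_0])$.

Multiply $\varphi^\eps-\varphi$ and $B^\eps-B$ by fixed smooth cut-off functions. At the points $\pi(t)$, respectively $\rho(t)$, these are to equal one for $t\le T+\frac13$ and zero for $t\ge T+\frac23$. Extended by zero, the products have fixed compact supports and are $O(\eps)$ in the $C^2$ norm. All the relevant inequalities for $\varphi$ and $B$ are strict on these supports. Adding the products to $\varphi$ and $B$ therefore gives a generator and a dependence function when $|\eps|$ is small.

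With the perturbed margins, the resulting model has overall survival $\pi^\eps$ on $(0,T]$. By \eqref{eq:euler}, its sub-densities $(x_1,x_0)$ there solve
\[
x_1+x_0=-(\pi^\eps)',\qquad x_1\,\frac{a^\eps}{(a^\eps)'}+x_0\,\frac{b^\eps}{(b^\eps)'}=\lambda^\eps(\pi^\eps).
\]
By \eqref{eq:rec}, so do $(h_1+\eps e_1,h_0+\eps e_0)$. The system is nonsingular because $(\rho^\eps)'\ne0$.
\end{proof}

\subsection{Recovering the generator from a sample}

The proof of Theorem~\ref{thm:main} uses the behaviour of the generator at one. This does not prevent estimation at a polynomial rate. Given $n$ independent copies of $(Z,\Delta)$, divide the time axis into cells of length $n^{-1/3}$. On a cell $J$, let $\hat q_1$ be the relative frequency of $\{Z\in J,\Delta=1\}$ divided by $\PP[X\in J]$, and define $\hat q_0$ likewise. Let $t_u$ be the empirical $(1-u)$-quantile of $Z$. Put $\hat\lambda(u)=1-u$ if $1-u\le n^{-1/3}$, and otherwise
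\[
\hat\lambda(u)=\hat q_1(t_u)\,\hat\lambda(S_X(t_u))+\hat q_0(t_u)\,\hat\lambda(S_Y(t_u)).
\]

\begin{prop}\label{prop:est}
Let $0<T<T'<\tau$. Suppose that on $(0,T']$ the densities $f_X,f_Y$ are bounded and bounded away from zero, $q_0,q_1$ are Lipschitz, and $F_X\vee F_Y\le\gamma H$ for some $\gamma<1$. Suppose also that $\varphi$ is regular of index $\alpha$ and that $\lambda(u)/(1-u)$ is Lipschitz on $[\pi(T'),1)$. Then $\hat\lambda$ is well defined on $[\pi(T),1)$ with probability tending to one, and
\[
\sup_{\pi(T)\le u<1}\Big|\frac{\hat\lambda(u)}{\alpha\lambda(u)}-1\Big|=O_P\big(n^{-1/3}\log^{3/2}n\big).
\]
\end{prop}

\begin{proof}
Put $\delta_n=n^{-1/3}\log^{1/2}n$ and $T''=(T+T')/2$. Apply Bernstein's inequality with a union bound, once over the cells and once over the order statistics of the uniform variables $H(Z_i)$. This gives
\[
\sup_{t\le T''}|\hat q_j(t)-q_j(t)|=O_P(\delta_n),\qquad \sup_{1-u>n^{-1/3}}\Big|\frac{H(t_u)}{1-u}-1\Big|=O_P(\delta_n).
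\]
Fix $\gamma'\in(\gamma,1)$ and note that $H$ is strictly increasing on $(0,\tau)$. With probability tending to one, we have $t_u\le T''$ and $F_X(t_u)\vee F_Y(t_u)\le\gamma'(1-u)$ for all $u\in[\pi(T),1-n^{-1/3})$. The recursion then stops after $O(\log n)$ levels.

The function $\lambda(u)/(1-u)$ is Lipschitz and bounded away from zero, and \eqref{eq:euler} holds for all $t\le T'$ by continuity. Hence, uniformly in these $u$,
\[
\hat q_1(t_u)\lambda(S_X(t_u))+\hat q_0(t_u)\lambda(S_Y(t_u))=\lambda(\pi(t_u))+O_P(\delta_n)(1-u)=\lambda(u)\{1+O_P(\delta_n)\}.
\]
Each value of $\hat\lambda/\lambda$ is thus a combination of two values at the next level, with nonnegative weights of sum $1+O_P(\delta_n)$. The terminal values are $\alpha+O(n^{-1/3})$. Multiplying over the levels gives the result.
\end{proof}

Since $-1/(\alpha\lambda)$ is the derivative of $\log\varphi^{1/\alpha}$, one integration recovers the generator on $[\pi(T),1)$ up to scale and power.

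\section{One unknown margin}\label{sec:one}

Now let $F_Y$ be known and $F_X$ unknown. Theorem~\ref{thm:sat} with $e_Y=e_0=e_1=0$ shows that, in the full Archimax class, $F_X$ can be perturbed in any smooth compactly supported direction without changing the data on $(0,T]$. We therefore fix one of the two functions $\varphi$ and $\ell$ and leave the other unspecified.

\subsection{Unknown dependence function}

Let $\varphi$ be strict and known. The main example is $\varphi=-\log$, where the copula is an arbitrary extreme-value copula. By \eqref{eq:shares},
\[
m=1-q_0\,\lambda(S_Y)/\lambda(\pi)
\]
is observable, and so is $c=\varphi(\pi)$. Under \eqref{eq:sep} we have $B(\rho)>B(0)$, whence $m>0$. We may thus define the observable quantities
\[
a_0(t):=\exp\Big(\int_1^t\frac{h_1(s)}{m(s)\lambda(\pi(s))}\,ds\Big),\qquad
\underline\kappa:=\esssup_{t>0}\frac{m(t)c(t)}{a_0(t)},\qquad
\overline\kappa:=\inf_{t>0}\frac{c(t)}{a_0(t)} .
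\]

\begin{theo}\label{thm:ev}
Suppose that $\varphi$ is strict and that \eqref{eq:sep} holds. Consider the equivalent models with the same $F_Y$ and the same $\varphi$.
\begin{enumerate}
\item[(i)] Each of them has $\tilde S_X=\psi(\kappa a_0)$ for some $\kappa\in[\underline\kappa,\overline\kappa]$, and every $\kappa\in(\underline\kappa,\overline\kappa)$ occurs.
\item[(ii)] We have $\underline\kappa/\overline\kappa=\esssup m$. Hence $F_X$ is identified if and only if $\esssup m=1$. This is the case when $I$ is unbounded.
\item[(iii)] If $\ell$ is symmetric and $S_X-S_Y$ changes sign, then $F_X$ is identified among the models with a symmetric dependence function.
\end{enumerate}
Whenever $F_X$ is identified, so is the copula on $R$.
\end{theo}

\begin{proof}
By \eqref{eq:dens}, $a'/a=a_0'/a_0$, so $a=\kappa_0a_0$ for a constant $\kappa_0$. It follows that
\[
mc/a_0=\kappa_0B'(\rho),\qquad c/a_0=\kappa_0B(\rho)/\rho .
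\]
Since $B'(r)\le1\le B(r)/r$, we get $\underline\kappa\le\kappa_0\le\overline\kappa$. The same reasoning applies to every model under consideration, which proves the first half of (i).

Both $B'(r)$ and $r/B(r)$ are nonnegative and nondecreasing in $r$. The essential supremum of their product along $r=\rho(t)$ is therefore the product of their essential suprema. The second factor is continuous in $t$, so $\esssup m=\underline\kappa/\overline\kappa$. Both factors tend to one as $r\to\infty$, so this ratio is one if $I$ is unbounded.

To complete (i), and with it (ii), let $\underline\kappa<\kappa<\overline\kappa$ and $k=\kappa/\kappa_0$. Then $r^*:=\sup I$ is finite, and
\[
p:=\esssup B'(\rho)<k<B(r^*)/r^* .
\]
Let $\bar B$ equal $B$ on $[0,r^*]$ and continue linearly with slope $p$. Since $\rho$ is continuous, $p$ is at least the left derivative of $B$ at $r^*$, so $\bar B$ is convex. If $\{\rho=r^*\}$ has positive measure, then $p=B'(r^*)$. In all cases, $\bar B'(\rho)=B'(\rho)$ almost everywhere. Define
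\[
\tilde B(r):=\bar B(r/k)\vee r,\qquad \tilde S_X:=\psi(ka).
\]
The function $\tilde B$ is convex, equals one at zero, is at least $1\vee r$, and has slopes at most one. It therefore defines a dependence function. Moreover $\tilde\rho=k\rho$ and $B(\rho)>k\rho$, so $\tilde B=\bar B(\cdot/k)$ near each point $\tilde\rho(t)$. Hence $\tilde c=c$, and almost everywhere $\tilde m=m$ and $\tilde a'/\tilde a=a'/a$. By \eqref{eq:dens}, the two models are equivalent.

If $\ell$ is symmetric, the subgradient inequality at $(x,y)$ gives
\[
(y-x)(\ell_1-\ell_2)\le\ell(y,x)-\ell(x,y)=0 .
\]
Thus $m<\frac12$ where $\rho<1$, and $m>\frac12$ where $\rho>1$. Under the hypothesis of (iii), $I$ is a neighbourhood of one. If $\tilde\rho=k\rho$ with $k\ne1$, there is an interval of times on which $\rho$ and $\tilde\rho$ lie on opposite sides of one. This contradicts $\tilde m=m$. The last assertion follows from $B(\rho)=c/b$.
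\end{proof}

The interval in (i) is akin to the one that \citet{GHW26} obtain for a scale parameter in their Marshall--Olkin model, where $\rho$ is constant.

\subsection{Unknown generator}

Let $\Omega_1$ be the set of strict generators such that $\varphi'(u)=-1+O((1-u)^\eta)$ as $u\uparrow1$, for some $\eta>0$. The value $-1$ merely fixes the scale.

\begin{theo}\label{thm:gen}
Suppose that $B$ is continuously differentiable with $B(r)>1\vee r$ on $(0,\infty)$, that $\varphi\in\Omega_1$, and that $f_X,f_Y$ are continuous and positive on $[0,\infty)$. If an equivalent model has the same $F_Y$, the same $\ell$ and a generator $\tilde\varphi\in\Omega_1$, then $\tilde\varphi=\varphi$ and $\tilde F_X=F_X$.
\end{theo}

\begin{proof}
The function $c$ maps $(0,\infty)$ onto itself and has a positive continuous derivative. Use $s=c(t)$ as the time variable and write $b=\beta(s)$ and $w(s)=\beta(s)/s\in(0,1)$. As $t\to0$, both $\rho$ and $a'/b'$ tend to $r_0=f_X(0)/f_Y(0)$. Since $\beta'=b'/(\ell_1a'+\ell_2b')$, we obtain, as $s\to0$,
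\begin{equation}\label{eq:w0}
\beta'(s)\to w_0,\qquad w(s)\to w_0,\qquad sw'(s)=\beta'(s)-w(s)\to0,
\end{equation}
where $w_0=1/B(r_0)\in(0,1)$.

Define $K$ on $(0,1)$ by $K(1/B(r))=B(r)-rB'(r)$. It is positive, continuous and nondecreasing, and \eqref{eq:shares} reads $q_0=K(b/c)\,\varphi'(S_Y)/\varphi'(\pi)$. Let $G=\tilde\varphi\circ\psi$, so that $G'(s)=1+O(s^\eta)$ at zero for some $\eta>0$. Equating the expressions for $q_0$ in the two models gives
\begin{equation}\label{eq:G}
G'(s)\,K(w(s))=G'(\beta(s))\,K\big(G(\beta(s))/G(s)\big),
\end{equation}
first almost everywhere and then, by continuity, for all $s>0$. We must show that $G$ is the identity.

Put $N=G\circ\beta-wG$ and $D=G'-G'\circ\beta$. By \eqref{eq:G} and the monotonicity of $K$, we have $D\ge0$ where $N\ge0$ and $D\le0$ where $N\le0$. Differentiation gives $N'=-\beta'D+w'\,(sG'-G)$. Hence, almost everywhere,
\[
|N|'+\beta'|D|\le|w'|\,|sG'-G| .
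\]
Let $J(s)=\int_0^s|G'-1|$. Integrating and using $N(0+)=0$, we find
\begin{equation}\label{eq:L1}
\int_0^s\beta'\,|G'-1|-J(\beta(s))\le\int_0^s\beta'|D|\le\int_0^s|xw'(x)|\Big(|G'(x)-1|+\frac{J(x)}x\Big)dx .
\end{equation}
Given $\eps\in(0,w_0)$, choose $\delta>0$ such that the three functions in \eqref{eq:w0} are within $\eps$ of their limits on $(0,\delta]$. The number $M=\sup_{s\le\delta}J(s)/s^{1+\eta}$ is finite, and \eqref{eq:L1} yields
\[
(w_0-\eps)M\le\{(w_0+\eps)^{1+\eta}+2\eps\}M .
\]
Since $w_0^{1+\eta}<w_0$, a small $\eps$ forces $M=0$. So $G$ is the identity near zero.

Suppose that $[0,s_0]$, with $s_0<\infty$, is the largest interval on which this is true. Slightly to the right of $s_0$ we still have $\beta(s)<s_0$, and \eqref{eq:G} becomes
\[
G'(s)=K\big(\beta(s)/G(s)\big)\big/K\big(\beta(s)/s\big).
\]
Thus $(G(s)-s)(G'(s)-1)\le0$, so $(G(s)-s)^2$ cannot leave zero. This contradicts the choice of $s_0$, and therefore $\tilde\varphi=\varphi$. Finally $B(\tilde\rho)=c/b=B(\rho)$ and $B$ is strictly increasing, so $\tilde F_X=F_X$.
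\end{proof}

For $\ell=x+y$, equation \eqref{eq:G} reduces to $G'=G'\circ\beta$, which can be solved by iteration as in \citet[Theorem~2]{Ted26}. For other $\ell$ it is nonlinear, and \eqref{eq:L1} takes the place of the iteration.

\section{Two unknown margins}\label{sec:two}

We return to the case where both $\varphi$ and $\ell$ are unspecified, and let the margins range over a parametric family. \citet{CV23} and \citet{JL26} identify such margins mainly through the fact that $q_0$ and $q_1$ tend to one at an end of the time axis. For Archimax survival copulas this generally fails at the origin, because early failures are tail dependent.

\begin{theo}\label{thm:weibull}
Consider two equivalent models with Weibull margins and with regular generators whose inverses are positive and log-convex. Suppose that the first model satisfies \eqref{eq:sep} and that its two shape parameters differ. Then the two models have the same margins and the same copula.
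\end{theo}

\begin{proof}
The function $\chi$ of Example~\ref{ex:frailty} is superadditive, and $x\vee y\le\ell(x,y)\le x+y$. Hence $\Lambda:=-\log\pi$ satisfies
\[
\Lambda_X\vee\Lambda_Y\le\Lambda\le\Lambda_X+\Lambda_Y,
\]
and likewise in the second model. Say that $Y$ has the smaller shape; the other case is symmetric. Then $\Lambda\sim\Lambda_Y$ at zero and $\Lambda\sim\Lambda_X$ at infinity. As $\Lambda$ behaves like two different powers of $t$ at the two ends, the shapes of the second model differ too. Its margins are then $F_X$ and $F_Y$ in some order. Splitting $H$ according to $\Delta$ gives
\begin{equation}\label{eq:Hbound}
H\le(F_X\wedge\tilde F_X)+(F_Y\wedge\tilde F_Y).
\end{equation}
If the order were reversed, we would have $F_Y\le H\le2F_X=o(F_Y)$ at zero, which is impossible. So the margins agree, and Theorem~\ref{thm:main} and Example~\ref{ex:frailty} complete the proof.
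\end{proof}

The condition on the shapes cannot be dropped. For equal shapes and an extreme-value copula with $B(r)>1\vee r$, the function $m$ is a constant less than one. Theorem~\ref{thm:ev} then provides equivalent models in which $X$ is Weibull with another scale.

The preceding proof uses the far tail. For log-normal margins the origin suffices, because \eqref{eq:euler} gives access to the margin that is asymptotically negligible there. Call a generator \emph{smooth at one} if $\lambda$ is differentiable near one and
\[
\lambda'(u)=-1/\alpha+O((1-u)^\eta)\qquad\text{for some }\alpha\ge1,\ \eta>0 .
\]
Such generators are regular. The Clayton, Frank, Gumbel and Joe generators are examples.

\begin{lem}\label{lem:origin}
Consider two equivalent models with the same $F_Y$ and with generators that are smooth at one. If the first satisfies \eqref{eq:sep}, then for some $\eta>0$ and almost all $t$ near zero,
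\[
\frac{\tilde f_X(t)}{\tilde F_X(t)}=\{1+O(H(t)^\eta)\}\,\frac{f_X(t)}{F_X(t)} .
\]
The same holds with the roles of $X$ and $Y$ exchanged.
\end{lem}

\begin{proof}
Write \eqref{eq:euler} as
\[
q_1\lambda(S_X)=\{\lambda(\pi)-\lambda(S_Y)\}+(1-q_0)\lambda(S_Y).
\]
On $[\pi,1)$ we have $-\alpha\lambda'=1+O(H^\eta)$, and $\lambda(1-)=0$. Since $S_Y-\pi>0$ and $1-q_0\ge0$, the two terms on the right cannot cancel, and
\[
h_1\,\frac{F_X}{f_X}=\{1+O(H^\eta)\}\,\big\{S_Y-\pi+(1-q_0)F_Y\big\}.
\]
The last factor is positive and is common to both models, as is $h_1$. Dividing the two versions of this relation gives the claim. The argument is symmetric in $X$ and $Y$.
\end{proof}

\begin{theo}\label{thm:lognormal}
Consider two equivalent models with log-normal margins and with generators that are smooth at one, and suppose that the first satisfies \eqref{eq:sep}. Then the margins agree, and the conclusions of Theorem~\ref{thm:main} hold. If moreover $\varphi$ is strict, both copulas are symmetric, and $\log X$ and $\log Y$ have different variances, then $\tilde C=C$.
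\end{theo}

\begin{proof}
A log-normal distribution function satisfies
\[
\log F(t)=-\frac{(\log t-\mu)^2}{2\sigma^2}-\log|\log t|+O(1)\qquad\text{as }t\to0 .
\]
The ratio of two different ones therefore tends to zero or to infinity. Let $F$ be the largest of $F_X,F_Y,\tilde F_X,\tilde F_Y$ near zero. As $F\le H$, the two minima in \eqref{eq:Hbound} cannot both be $o(F)$. So one margin equals $F$ in both models, say $F_Y=\tilde F_Y=F$.

By the same expansion, $H\le2F_X^\gamma$ near zero for some $\gamma>0$. Hence $H^\eta f_X/F_X$ is integrable at zero, and Lemma~\ref{lem:origin} shows that $\log(\tilde F_X/F_X)$ stays bounded there. Thus $\tilde F_X=F_X$, and Theorem~\ref{thm:main} applies.

Under the additional assumptions, $\tau=\infty$ and the margins cross, so $1\in I$. At the origin $F_X/F_Y$ tends to zero or to infinity. So does $\rho$, because $\varphi(1-s)/s$ is nondecreasing in $s$. Theorem~\ref{thm:main}(iii) now gives $\tilde C=C$.
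\end{proof}

The identification of the margins in this proof uses the law of $(Z,\Delta)$ only on an arbitrarily short initial interval.

\section{Discussion}\label{sec:disc}

The law of $(Z,\Delta)$ consists of two functions of time, whereas an Archimax model consists of four functions: two margins, a generator and a dependence function. The copula-graphic method takes the last two as known and recovers the margins. We have treated the other choices of two known functions, each under its own conditions, in Theorems~\ref{thm:main}, \ref{thm:ev} and~\ref{thm:gen}. Theorem~\ref{thm:sat} shows that, over a bounded follow-up period, knowing one margin alone is not enough. For the Weibull and log-normal models of Section~\ref{sec:two}, the form of the margins can stand in for knowledge of them.

There are limits to these results. The dependence function is recovered only in the directions that the margins visit, and Corollary~\ref{cor:iff} shows that in general this cannot be improved. The Gaussian and Student copulas are not covered. Sections~\ref{sec:one} and~\ref{sec:two} concern survival copulas only, since the reflection in Remark~\ref{rem:df} requires both margins. We do not know whether Theorem~\ref{thm:gen} remains true, for general $\ell$, when the two hazards are of different orders at the origin.

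Finally, Proposition~\ref{prop:est} is an upper bound for known margins, and we make no claim that it is optimal. Estimation with unknown margins remains to be developed. The closed form in Theorem~\ref{thm:ev} is a natural place to begin.

\appendix
\section{Appendix}

For differentiable joint survival functions, the following is the classical formula of \citet{Tsi75}. We need it when $\ell$ has corners, so that $X=Y$ may have positive probability.

\begin{lem}\label{lem:dens}
In every model, \eqref{eq:dens} holds almost everywhere on $(0,\tau)$.
\end{lem}

\begin{proof}
Fix $0<s<s'<\tau$ and take partitions $s=t_0<\dots<t_n=s'$ with mesh tending to zero. At every sample point,
\begin{align*}
\sum_i\mathbf 1\{t_{i-1}<X\le t_i,\ Y>t_{i-1}\}&\to\mathbf 1\{s<X\le s',\ X\le Y\},\\
\sum_i\mathbf 1\{t_{i-1}<Y\le t_i,\ X>t_i\}&\to\mathbf 1\{s<Y\le s',\ Y<X\},
\end{align*}
and both sums are at most one. The function $\psi$ is continuously differentiable on $[c(s),c(s')]$, $\ell$ is Lipschitz, and $a,b$ are increasing and absolutely continuous on $[s,s']$. The expectations of the $i$th terms are therefore
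\[
\int_{t_{i-1}}^{t_i}\big(|\psi'\circ\ell|\,\ell_1\big)\big(a(t),b(t_{i-1})\big)\,a'(t)\,dt
\quad\text{and}\quad
\int_{t_{i-1}}^{t_i}\big(|\psi'\circ\ell|\,\ell_2\big)\big(a(t_i),b(t)\big)\,b'(t)\,dt .
\]
In both integrals the ratio of the two arguments tends to $\rho(t)$ from the right, and $\ell_1,\ell_2$ are right-continuous in that ratio. Dominated convergence gives
\[
h_1=|\psi'(c)|\,\ell_1(a,b)\,a',\qquad h_0=|\psi'(c)|\,\ell_2(a,b)\,b'
\]
almost everywhere. It remains to note that $|\psi'(c)|=\lambda(\pi)/c$, $a\ell_1(a,b)=mc$ and $b\ell_2(a,b)=(1-m)c$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bingham et~al.(1987)]{BGT87}
Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Cap\'era\`a et~al.(2000)]{CFG00}
Cap\'era\`a, P., Foug\`eres, A.-L. and Genest, C. (2000). Bivariate distributions with given extreme value attractor. \emph{J. Multivariate Anal.}, 72, 30--49.

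\bibitem[Chatelain et~al.(2020)]{CFN20}
Chatelain, S., Foug\`eres, A.-L. and Ne\v{s}lehov\'a, J.~G. (2020). Inference for Archimax copulas. \emph{Ann. Statist.}, 48, 1025--1051.

\bibitem[Crowder(1991)]{Cro91}
Crowder, M. (1991). On the identifiability crisis in competing risks analysis. \emph{Scand. J. Statist.}, 18, 223--233.

\bibitem[Czado and Van~Keilegom(2023)]{CV23}
Czado, C. and Van~Keilegom, I. (2023). Dependent censoring based on parametric copulas. \emph{Biometrika}, 110, 721--738.

\bibitem[Deresa and Van~Keilegom(2024)]{DV24}
Deresa, N.~W. and Van~Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. \emph{J. Amer. Statist. Assoc.}, 119, 1044--1054.

\bibitem[Dietrich and Trutschnig(2026)]{DT26}
Dietrich, N. and Trutschnig, W. (2026). Identifiability, convergence and nonparametric estimation of bivariate Archimax copulas. arXiv:2607.19087.

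\bibitem[Genest and Rivest(1993)]{GR93}
Genest, C. and Rivest, L.-P. (1993). Statistical inference procedures for bivariate Archimedean copulas. \emph{J. Amer. Statist. Assoc.}, 88, 1034--1043.

\bibitem[Gueye et~al.(2026)]{GHW26}
Gueye, D., Helali, S. and Wade, M. (2026). Max-stable survival copulas under dependent censoring: sharp identification and efficient inference. arXiv:2608.28867.

\bibitem[Heckman and Honor\'e(1989)]{HH89}
Heckman, J.~J. and Honor\'e, B.~E. (1989). The identifiability of the competing risks model. \emph{Biometrika}, 76, 325--330.

\bibitem[Jimenez and Laverny(2026)]{JL26}
Jimenez, S. and Laverny, O. (2026). Identifiability of Archimedean copulas under dependent censoring: bounded radial laws and finite atomic estimation. arXiv:2612.26717.

\bibitem[Rivest and Wells(2001)]{RW01}
Rivest, L.-P. and Wells, M.~T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. \emph{J. Multivariate Anal.}, 79, 138--155.

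\bibitem[Schwarz et~al.(2013)]{SJV13}
Schwarz, M., Jongbloed, G. and Van~Keilegom, I. (2013). On the identifiability of copulas in bivariate competing risks models. \emph{Canad. J. Statist.}, 41, 291--303. Numbering as in arXiv:1301.2212.

\bibitem[Tedesco(2026)]{Ted26}
Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

\bibitem[Tsiatis(1975)]{Tsi75}
Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA}, 72, 20--22.

\bibitem[Wang(2012)]{Wan12}
Wang, A. (2012). On the nonidentifiability property of Archimedean copula models under dependent censoring. \emph{Statist. Probab. Lett.}, 82, 621--625.

\bibitem[Wysocki(2012)]{Wys12}
Wysocki, W. (2012). Constructing Archimedean copulas from diagonal sections. \emph{Statist. Probab. Lett.}, 82, 818--826.

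\bibitem[Zheng and Klein(1995)]{ZK95}
Zheng, M. and Klein, J.~P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika}, 82, 127--138.

\end{thebibliography}

\end{document}
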